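\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bph}{\boldsymbol{\phi}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp lower bounds for the smooth statistics of the\\ point process with antipodal interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $\beta>0$, we study Charlier's point process
\begin{align*}
\frac{1}{Z_n}\prod_{1\le j<k\le n}|e^{i\theta_j}+e^{i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j .
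\end{align*}
Charlier found the generating function of $n^{-1/2}\sum_j g(\theta_j)$, for periodic $g\in C^{1,q}$ and $0<q\le1$, with relative error $\bigO(n^{-\zeta})$ for every $\zeta<\frac q2$. We show that the optimal error for this class is of order $n^{-q/(1+q)}$, and that the formula extends to all $C^1$ test functions but not to all Lipschitz ones.

Our main result is about nonlinear statistics. Smooth linear statistics $F$ satisfy $\Var F\le n\,\E|\nabla F|^2$. We prove that for general smooth statistics the best constant in this inequality is infinite if $\beta\ge1$ and $n\geq 3$, and equals
\begin{align*}
n^{\beta n/6}e^{\bigO(n)}\qquad\mbox{if }0<\beta<1 .
\end{align*}
The lower bound comes from configurations with three equal clusters. The matching upper bound uses a classification of all local maxima of the density, and an orthogonality relation that holds at each of them.
\end{abstract}

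\section{Introduction}

The fluctuations of a Gibbs measure are usually tested first on linear statistics. One can then ask how accurate the resulting formulas are, and whether other smooth statistics behave in the same way. We answer these two questions for the point process with antipodal interactions,
\begin{align}\label{process}
\frac{1}{Z_n}\prod_{1\le j<k\le n}|e^{i\theta_j}+e^{i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \bth=(\theta_1,\dots,\theta_n)\in\T^n,\quad \T=\R/2\pi\mathbb Z .
\end{align}

This process was introduced by Charlier \cite{C}, who analyzed it for fixed $\beta>0$ with the methods of McKay and Isaev \cite{McKay,IM}. Each $\theta_j$ is uniformly distributed, but with high probability the $n$ points form one cluster of width $\bigO(n^{-\frac12+\epsilon})$. By \cite[Theorem 1.3]{C},
\begin{align}\label{Zn}
z_n:=2^{-\beta\frac{n(n-1)}2}Z_n=(1+o(1))\,2\pi e^{-\frac1{2\beta}}\sqrt n\,\Big(\frac{8\pi}{\beta n}\Big)^{\frac{n-1}2},\qquad n\to\infty .
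\end{align}
For Lipschitz $g:\T\to\R$ and $t\in\R$, put
\begin{align*}
M_n=\E\Big[e^{\frac t{\sqrt n}\sum_{j=1}^n g(\theta_j)}\Big],\qquad
\widetilde M_n=\int_\T\exp\Big(t\sqrt n\,g(\theta)+\frac{2t^2}{\beta}g'(\theta)^2\Big)\frac{d\theta}{2\pi}.
\end{align*}
According to \cite[Theorem 1.4]{C}, if $g\in C^{1,q}$ with $0<q\le1$, then
\begin{align}\label{charlier}
M_n=\big(1+\bigO(n^{-\zeta})\big)\widetilde M_n\qquad\mbox{for every }\zeta<\tfrac q2 .
\end{align}
For $\beta=2$, $Z_n/(2\pi)^n$ counts Eulerian digraphs, and further terms in \eqref{Zn} were found in \cite{IMZ}. We know of no earlier improvement of \eqref{charlier}, and of no lower bound for its error.

\medskip Our first result determines this error up to a constant factor, for every Lipschitz $g$ and every $n$. Let
\begin{align*}
D_n=\frac{\int_\T g'(\theta)^2e^{t\sqrt n g(\theta)}d\theta}{\int_\T e^{t\sqrt n g(\theta)}d\theta}.
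\end{align*}

\begin{theorem}\label{thm:error}
Fix $\beta>0$ and $L>0$. There is a constant $c_0=c_0(\beta,L)$ such that, for all $n\ge2$, all Lipschitz $g:\T\to\R$ and all $t\in\R$ with $|t|\,\|g'\|_\infty\le L$,
\begin{align*}
\frac2\beta\,t^2D_n\le\log\frac{\widetilde M_n}{M_n}\le c_0\,t^2D_n .
\end{align*}
\end{theorem}

Estimating $D_n$ gives the best exponent in \eqref{charlier}.

\begin{theorem}\label{thm:exponent}
Fix $\beta>0$.
\begin{itemize}
\item[(a)] If $g\in C^{1,q}(\T)$ with $0<q\le1$, then $M_n=(1+\bigO(n^{-\frac q{1+q}}))\widetilde M_n$, uniformly for bounded $t$. If $g\in C^1(\T)$, then $M_n/\widetilde M_n\to1$ for each $t$.
\item[(b)] Let $0\le q\le1$, $g(\theta)=-|\sin\frac\theta2|^{1+q}$ and $t>0$. There is $c>0$ such that $M_n\le(1-cn^{-\frac q{1+q}})\widetilde M_n$ for all large $n$.
\end{itemize}
Thus the exponent in (a) is optimal, and there is a Lipschitz $g$ for which $M_n/\widetilde M_n\not\to1$.
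\end{theorem}

The proof also shows that $M_n\le\int_\T e^{t\sqrt ng}\frac{d\theta}{2\pi}\le\widetilde M_n$. So (a) stays true if the term $2t^2g'^2/\beta$ is deleted from $\widetilde M_n$, and \eqref{charlier} by itself does not identify the variance of the subleading fluctuations.

\medskip We now turn to general smooth statistics. Let $\Lambda_n\in(0,\infty]$ be the Poincar\'e constant of \eqref{process}, that is, the least constant such that
\begin{align}\label{poincare}
\Var F\le\Lambda_n\,\E|\nabla F|^2\qquad\mbox{for all }F\in C^\infty(\T^n).
\end{align}
Equivalently, $\Lambda_n$ is the relaxation time of the associated Langevin diffusion. For a linear statistic $F=\sum_jg(\theta_j)$, Wirtinger's inequality gives
\begin{align*}
\Var F\le n^2\Var g(\theta_1)\le n\,\E|\nabla F|^2,
\end{align*}
and the results of \cite{C} show that this is asymptotically sharp for $g=\cos$. The next theorem shows that, for large $n$, the same bound holds for \emph{all} smooth $F$ once we condition on the very likely event that the points lie in an open half circle. It also describes the rest of the configuration space. We call \emph{chambers} the connected components of the set where the density \eqref{process} is positive.

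\begin{theorem}\label{thm:chambers}
Let $\beta>0$ and $n\ge2$.
\begin{itemize}
\item[(a)] The chambers correspond bijectively to the cyclically ordered partitions of $\{1,\dots,n\}$ into an odd number of blocks. Their number is the ordered Bell number $b_{n-1}$, where $\sum_{k\ge0}b_k\frac{x^k}{k!}=\frac1{2-e^x}$. The chamber $K_0$ with one block consists of the configurations contained in an open half circle.
\item[(b)] Up to rotation, the density has exactly one critical point in each chamber. It is the maximum over the chamber, and there $\theta_j=\theta_k$ if and only if $j$ and $k$ are in the same block.
\item[(c)] Conditioned on any chamber, the process satisfies \eqref{poincare} with the constant $\max\{n,\frac4{\beta n}\}$.
\end{itemize}
\end{theorem}

Since $\mathbb P(K_0)\to1$, one might expect $\Lambda_n$ to be of order $n$. Our main result shows that $\Lambda_n$ is not even bounded by an exponential, for any fixed $\beta$.

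\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] If $\beta\ge1$ and $n\ge3$, then $\Lambda_n=\infty$.
\item[(b)] If $0<\beta<1$ is fixed, then
\begin{align*}
\log\Lambda_n=\frac\beta6\,n\log n+\bigO(n),\qquad\mbox{as }n\to\infty .
\end{align*}
\end{itemize}
Both statements remain true if \eqref{poincare} is only required for symmetric, rotation invariant $F$.
\end{theorem}

The constant $\frac16$ arises as follows. Put $\frac n3$ points near each vertex of an equilateral triangle. To pass from one cluster to another, a point must cross the antipode of the third. There it is at distance about $n^{-1/2}$ from the antipodes of $\frac n3$ points, which costs a factor $(n^{-1/2})^{\beta n/3}$. The harder part is to show that none of the other chambers, of which there are $e^{n\log n+\bigO(n)}$, is a deeper trap. We merge clusters one move at a time. The entropy lost along the way can be of order $n\log n$, as large as the barrier itself. We show that the gain in energy pays for it up to $\bigO(n)$, using the orthogonality relation of Lemma \ref{lem:orth}.

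\medskip Several ideas in the proofs are classical. Uniqueness of the critical point in a chamber is Stieltjes' electrostatic argument \cite[Section 6.7]{Szego}, and an odd cyclic block structure also occurs for locally transitive tournaments \cite{Brouwer}. Lemma \ref{lem:orth} is a relative of Clark's orthogonality relations \cite{Clark}. Transferring mass between two clusters in the favorable direction is the symmetrization argument of Zykov and of Motzkin and Straus \cite{MS}. Splitting a variance into local variances and differences of means is standard in metastability, see e.g.\ \cite{MenzSchlichting}. The only result of \cite{C} used in the proofs is \eqref{Zn}.

\paragraph{Comparison with repulsive point processes.} For the $\beta$-Hermite ensemble with ordered points, Chafa\"i and Lehec \cite{CL} showed that the Poincar\'e constant is attained by a linear statistic, for all $\beta>0$. Theorem \ref{thm:chambers}(c) follows from their argument of convexity and factorization. For recent Poincar\'e inequalities for Coulomb gases, see \cite{BM,Chafai}. The value $\beta=1$ is the usual collision threshold for Dyson's Brownian motion \cite{RS}. For a repulsive log-gas on the line or the circle, however, all chambers are relabelings of one another, so symmetric statistics do not see this threshold. For \eqref{process} they do.

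\paragraph{Conclusion.} Theorems \ref{thm:exponent} and \ref{thm:main} give the optimal error in \eqref{charlier} and the leading order of the loss in passing from linear to general statistics. We do not determine the $\bigO(n)$ term in Theorem \ref{thm:main}(b), and we do not treat $\beta$ depending on $n$.

\section{Preliminary lemmas}

Write $\|x\|=\operatorname{dist}(x,2\pi\mathbb Z)$ and $\one=(1,\dots,1)$, and define
\begin{align*}
W(x)=-\log\big|\cos\tfrac x2\big|,\qquad H(\bth)=\sum_{j<k}W(\theta_j-\theta_k),\qquad d\mu=e^{-\beta H}d\bth .
\end{align*}
Then \eqref{process} is $\mu/z_n$. We have $W(x)\ge\|x\|^2/8$, and wherever $W$ is finite,
\begin{align*}
W'(x)=\tfrac12\tan\tfrac x2,\qquad W''(x)=\frac1{4\cos^2\frac x2}\ge\frac14 .
\end{align*}

\begin{lemma}\label{lem:moment}
For all $\beta,b>0$, we have $\sup_{n\ge2}\E\,e^{b\sqrt n\|\theta_1-\theta_2\|}<\infty$.
\end{lemma}
\begin{proof}
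Let $n\ge3$, fix $\theta_3,\dots,\theta_n$, and let $u$ minimize $V(x)=\sum_{k\ge3}W(x-\theta_k)$. Then
\begin{align*}
2V(x)\ge V(x)+V(u)\ge\frac18\sum_{k\ge3}\big(\|x-\theta_k\|^2+\|u-\theta_k\|^2\big)\ge\frac{n-2}{16}\|x-u\|^2 .
\end{align*}
Use $W(\theta_1-\theta_2)\ge0$ and $\|\theta_1-\theta_2\|\le\|\theta_1-u\|+\|\theta_2-u\|$, and integrate over $\theta_1,\theta_2$ first. This gives
\begin{align*}
\E\,e^{b\sqrt n\|\theta_1-\theta_2\|}\le\frac{z_{n-2}}{z_n}\bigg(\int_\R e^{b\sqrt n|x|-\frac{\beta(n-2)}{32}x^2}dx\bigg)^2 .
\end{align*}
The integral is $\bigO(n^{-1/2})$, and $z_{n-2}/z_n=\bigO(n)$ by \eqref{Zn}.
\end{proof}

For odd $m$, let $\Delta_m$ be the convex set of all $\alpha\in\R^m$ of the form
\begin{align*}
\alpha_i=\psi_i+\pi i\quad(1\le i\le m),\qquad\psi_1<\dots<\psi_m<\psi_1+\pi .
\end{align*}
(From now on $i$ is always an index.) Note that $\alpha_i-\alpha_l\notin\pi\mathbb Z$ for $i\ne l$. The energy of masses $\nu_1,\dots,\nu_m$ placed at $\alpha_1,\dots,\alpha_m$ is
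\begin{align*}
\mathcal E(\nu,\alpha)=\sum_{i<l}\nu_i\nu_lW(\alpha_i-\alpha_l).
\end{align*}

\begin{lemma}\label{lem:orth}
Let $\nu\in(0,\infty)^m$ and $\sum_i\nu_i=n$. Then $\mathcal E(\nu,\cdot)$ has a unique minimizer $\alpha\in\Delta_m$ with $\psi_1=0$, which depends smoothly on $\nu$. Put $T_{il}=\tan\frac{\alpha_i-\alpha_l}2$ and $S_{il}=1/\cos\frac{\alpha_i-\alpha_l}2$. For all $i,k$,
\begin{align}\label{orth}
\sum_{l=1}^m\nu_lT_{il}=0,\qquad\sum_{l=1}^m\nu_lS_{il}S_{kl}=\frac{n^2}{\nu_i}\,\delta_{ik}.
\end{align}
\end{lemma}
\begin{proof}
The case $m=1$ is trivial, so let $m\ge3$. The function $\mathcal E(\nu,\cdot)$ is invariant under common translations. On the bounded convex set $\Delta_m\cap\{\psi_1=0\}$ it has a positive definite Hessian, and it tends to $+\infty$ at the boundary. This gives the first assertion and the first identity.

For $i\ne k$ we have $T_{il}-T_{kl}=\sin(\frac{\alpha_i-\alpha_k}2)S_{il}S_{kl}$, and the sine is nonzero. Multiplying by $\nu_l$ and summing shows that $SNS$ is diagonal, where $N=\operatorname{diag}(\nu)$. Choose $\gamma$ such that all $w_l=\cos(\frac{\alpha_l}2-\gamma)$ are nonzero. Since $S_{il}w_l=w_i+\sin(\frac{\alpha_i}2-\gamma)T_{il}$, we have $SNw=nw$. Hence $(SNS)Nw=n^2w$, and $(SNS)_{ii}\,\nu_i=n^2$.
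\end{proof}

\section{Proof of Theorems \ref{thm:error} and \ref{thm:exponent}}

Put $\lambda=t\sqrt n$ and $M_n^0=\int_\T e^{\lambda g}\frac{d\theta}{2\pi}$, and let $\rho$ be the probability density proportional to $e^{\lambda g}$. Then $D_n=\int\rho g'^2$ and $\widetilde M_n/M_n^0=\int\rho\,e^{2t^2g'^2/\beta}$. By Jensen's inequality and the bound $e^y\le1+ye^y$,
\begin{align}\label{MM0}
\frac2\beta t^2D_n\le\log\frac{\widetilde M_n}{M_n^0}\le\frac2\beta e^{2L^2/\beta}\,t^2D_n .
\end{align}
Each $\theta_j$ is uniform, so convexity gives $M_n\le\frac1n\sum_j\E e^{\lambda g(\theta_j)}=M_n^0$. This proves the lower bound in Theorem \ref{thm:error}.

For the upper bound, let $x_j\in(-\pi,\pi]$ represent $\theta_j-\theta_n$. By rotation invariance and Jensen's inequality,
\begin{align*}
\frac{M_n}{M_n^0}=\E\int_\T\rho(u)\,e^{\frac\lambda n\sum_j(g(u+x_j)-g(u))}du\ge\exp\Big(-\frac1n\sum_{j=1}^n\E\,\kappa(x_j)\Big),
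\end{align*}
where $\kappa(x)=\lambda\int\rho(u)(g(u)-g(u+x))du$. We have $\kappa'(x)=-\lambda\int\rho(u-x)g'(u)du$ and $\rho'=\lambda g'\rho$. Hence $\kappa(0)=\kappa'(0)=0$, and
\begin{align*}
\kappa''(x)=\lambda^2\int_\T\rho(u-x)g'(u-x)g'(u)du\le\lambda^2D_ne^{L\sqrt n|x|/2}
\end{align*}
by Cauchy--Schwarz and $\rho(u-x)\le e^{L\sqrt n|x|}\rho(u)$. Thus $\kappa(x)\le t^2D_ne^{(L+1)\sqrt n|x|}$. By Lemma \ref{lem:moment}, $\log(M_n^0/M_n)\le c(\beta,L)t^2D_n$. With \eqref{MM0}, this proves Theorem \ref{thm:error}.

\medskip We turn to Theorem \ref{thm:exponent}, where we may assume $t\ne0$. Let $g\in C^1$ and let $\omega$ be the modulus of continuity of $g'$. For $\delta>0$, the function $v(u)=(g(u+\delta)-g(u))/\delta$ satisfies $|v-g'|\le\omega(\delta)$ and $|v'|\le\omega(\delta)/\delta$. Integrating by parts,
\begin{align*}
D_n=\int\rho g'(g'-v)-\frac1\lambda\int\rho v'\le\frac{D_n+\omega(\delta)^2}2+\frac{\omega(\delta)}{\delta|\lambda|}.
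\end{align*}
The choice $\delta=1/|\lambda|$ gives $D_n\to0$. If $g\in C^{1,q}$, the choice $\delta=|\lambda|^{-1/(1+q)}$ gives $D_n=\bigO(\delta^{2q})$, that is, $t^2D_n=\bigO(|t|^{2/(1+q)}n^{-q/(1+q)})$. This proves (a).

In (b), take again $\delta=\lambda^{-1/(1+q)}$. Then $\int_\T e^{\lambda g}=\bigO(\delta)$. For large $n$, we have $e^{\lambda g}\ge e^{-1}$ and $g'^2\ge c\delta^{2q}$ on $[\delta,2\delta]$. Hence $D_n\ge c'\delta^{2q}$, and (b) follows from Theorem \ref{thm:error}. \qed

\section{Proof of Theorem \ref{thm:chambers}}\label{sec:chambers}

Let $X=(X_1,\dots,X_m)$ be an ordered partition of $\{1,\dots,n\}$ with $m$ odd. Let $\Phi(X)$ be the open convex set of all $\bph\in\R^n$ such that
\begin{align*}
\phi_j<\phi_k\ \mbox{ if }j\in X_i,\ k\in X_l,\ i<l,\qquad\mbox{and}\qquad|\phi_j-\phi_k|<\pi\ \mbox{ for all }j,k .
\end{align*}
Let $K(X)\subset\T^n$ be its image under the map $\theta_j=\phi_j+\pi i$, $j\in X_i$. This set is open and connected, and its configurations have no antipodal pair.

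Conversely, let $\bth$ have no antipodal pair. Color the points $\theta_j$ black and the points $\theta_j+\pi$ white, and split these $2n$ points into maximal runs of one color around the circle. The number of runs is even, say $2m$. Rotation by $\pi$ shifts the runs by $m$ places and exchanges the colors, so $m$ is odd. Starting from a white run and going anticlockwise, let $X_i$ be the set of labels in the $i$th run, $1\le i\le m$. Then $\bth\in K(X)$. Every $X$ with $\bth\in K(X)$ arises in this way, and the $m$ choices of the first run give the cyclic shifts of $X$. So the sets $K(X)$, with $X$ taken up to cyclic shifts, are disjoint and are the chambers. Their exponential generating function is $\sum_{m\text{ odd}}(e^x-1)^m/m$, whose derivative is $1/(2-e^x)$. This proves (a).

On $\Phi(X)$, the function $H$ is invariant under translations along $\one$, and
\begin{align}\label{hess}
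\bx^T(\operatorname{Hess}H)\bx\ge\frac14\sum_{j<k}(x_j-x_k)^2=\frac n4|\bx|^2\qquad\mbox{for }\bx\perp\one .
\end{align}
Apply Lemma \ref{lem:orth} with $\nu_i=n_i:=|X_i|$, and put $\theta_j^*=\alpha_i$ for $j\in X_i$. Then $\bth^*\in K(X)$, and $\nabla H(\bth^*)=0$ by \eqref{orth}. With \eqref{hess}, this proves (b).

Two points of $\Phi(X)$ have the same image exactly when they differ by an element of $2\pi\mathbb Z\one$. Hence $K(X)$ is the Riemannian product of a circle of length $2\pi\sqrt n$ and a convex subset of $\one^\perp$, and the conditioned law is a product measure. The first factor is uniform and has Poincar\'e constant $n$. A probability density $e^{-U}$ on a convex set with $\operatorname{Hess}U\ge a>0$ has Poincar\'e constant at most $1/a$ (see \cite{BL} and \cite[Section 3.1]{CL}). By \eqref{hess}, the second factor has constant at most $\frac4{\beta n}$. The constant of a product is the larger of the two, which proves (c). \qed

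\section{Proof of Theorem \ref{thm:main}: the lower bounds}

In the rest of the paper, implied constants depend only on $\beta$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[\frac32,\infty)$.

\paragraph{The case $\beta\ge1$.} Fix $n\ge3$. For $p\geq 1$, the function $F_p=1_{K_0}\,\chi(H/p)$ is smooth, symmetric and rotation invariant. On its support, $|\cos\frac{\theta_j-\theta_k}2|\ge e^{-2p}$ for all $j,k$. Since $\beta\ge1$,
\begin{align*}
|\nabla H|^2e^{-\beta H}\le n\sum_{j<k}\big|\cos\tfrac{\theta_j-\theta_k}2\big|^{-1}.
\end{align*}
The integral of the right-hand side over the support grows at most linearly in $p$, so $\E|\nabla F_p|^2\to0$ as $p\to\infty$. But $\Var F_p\to\mathbb P(K_0)(1-\mathbb P(K_0))$, which is positive because there is more than one chamber. This proves (a).

\paragraph{The case $0<\beta<1$.} Let $\mathcal V$ be the set of $\bv\in\{0,\frac{2\pi}3,\frac{4\pi}3\}^n$ that take each value $\lfloor\frac n3\rfloor$ or $\lceil\frac n3\rceil$ times. The number $H_*=H(\bv)$ is the same for all $\bv\in\mathcal V$. Let $v_{jk}\in\{0,\pm\frac{2\pi}3\}$ represent $v_j-v_k$. Then
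\begin{align}\label{triangle}
\sum_kW'(v_{jk})=\bigO(1),\qquad\sum_kW(v_{jk})=\frac{2n}3\log2+\bigO(1).
\end{align}
Define $\Omega=\{\bx\in\one^\perp:\ |\bx|^2<2\sqrt n\mbox{ and }|x_j|<\frac\pi3\mbox{ for all }j\}$.

\begin{lemma}\label{lem:trap}
There is $c>0$ such that, for all large $n$, all $\bv\in\mathcal V$ and all $\bx\in\Omega$,
\begin{align*}
H(\bv+\bx)\ge H_*+cn|\bx|^2-\bigO(n).
\end{align*}
If $|x_j|\ge\frac\pi3-2n^{-1/2}$ for some $j$, then $\frac n6\log n$ can be added to the right-hand side.
\end{lemma}
\begin{proof}
Call $j$ bad if $|x_j|>\frac\pi{12}$, and good otherwise. The number $b$ of bad indices is $\bigO(\sqrt n)$, and $\sum_k|x_k|\le\sqrt n|\bx|=\bigO(n^{3/4})$. We split
\begin{align*}
H(\bv+\bx)-H_*=\sum_{j<k}\big[W(v_{jk}+x_j-x_k)-W(v_{jk})\big]
\end{align*}
according to the types of $j$ and $k$. Pairs of bad indices contribute at least $-b^2\log2=-\bigO(n)$. Since $W''\ge\frac14$ on $(-\pi,\pi)$, pairs of good indices contribute at least
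\begin{align*}
\sum_{j,k\text{ good}}\Big(x_jW'(v_{jk})+\frac{(x_j-x_k)^2}{16}\Big)\ge\frac{n-b}8\sum_{j\text{ good}}x_j^2-\bigO(bn^{3/4}+n).
\end{align*}
Here we used \eqref{triangle} and $\sum_{j\text{ good}}x_j=-\sum_{j\text{ bad}}x_j=\bigO(\sqrt n)$.

Now let $j$ be bad. The function $\min\{W,2\}$ is Lipschitz, and
\begin{align*}
W(x)+W(x+\tfrac{2\pi}3)+W(x-\tfrac{2\pi}3)=2\log2+W(3x).
\end{align*}
Therefore
\begin{align*}
\sum_{k\text{ good}}W(v_{jk}+x_j-x_k)\ge\frac n3\min\{2,\,2\log2+W(3x_j)\}-\bigO(n^{3/4}).
\end{align*}
We have $2>2\log2$ and $W(3x_j)\ge W(\frac\pi4)$. By \eqref{triangle}, the pairs formed by $j$ and a good index contribute at least $c_1n$, for some $c_1>0$. Summing over the bad $j$ absorbs the term $\bigO(bn^{3/4})$. Since $\sum_{j\text{ bad}}x_j^2\le2b$, the first claim follows.

Suppose that $|x_j|\ge\frac\pi3-2n^{-1/2}$. There are $\frac n3-\bigO(\sqrt n)$ good indices $k$ with $v_{jk}=\frac{2\pi}3\operatorname{sign}x_j$, and for each of them
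\begin{align*}
W(v_{jk}+x_j-x_k)\ge-\log\big(n^{-1/2}+|x_k|\big)\ge\tfrac12\log n-\sqrt n\,|x_k| .
\end{align*}
For this $j$, the bound $c_1n$ can thus be replaced by $\frac n6\log n-n|\bx|-\bigO(n)$. As $n|\bx|\le\frac c2n|\bx|^2+\bigO(n)$, the second claim follows after halving $c$.
\end{proof}

The map $(u,\bx)\mapsto\bv+u\one+\bx$ is a diffeomorphism from $\T\times\Omega$ onto an open subset of $\T^n$, with $d\bth=\sqrt n\,du\,d\bx$. Define $F_{\bv}$ to be $0$ outside this subset, and
\begin{align*}
F_{\bv}(\bv+u\one+\bx)=\chi\Big(\frac{|\bx|^2}{\sqrt n}\Big)\prod_{j=1}^n\Big[1-\chi\Big(\sqrt n\big(\tfrac\pi3-|x_j|\big)\Big)\Big].
\end{align*}
For large $n$ this function is smooth, and $|\nabla F_{\bv}|=\bigO(n)$. Where $\nabla F_{\bv}\ne0$, either $|\bx|^2\ge\sqrt n$ or some $|x_j|\ge\frac\pi3-2n^{-1/2}$. In both cases Lemma \ref{lem:trap} gives $H\ge H_*+\frac n6\log n+\frac c2n|\bx|^2-\bigO(n)$. A Gaussian integration over $\one^\perp$ yields
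\begin{align}\label{gradFv}
\int|\nabla F_{\bv}|^2d\mu\le n^{-\beta n/6}\,n^{-n/2}e^{-\beta H_*+\bigO(n)}.
\end{align}
On the cube $\bv+[-n^{-1/2},n^{-1/2}]^n$ we have $F_{\bv}=1$, and $H\le H_*+\bigO(n)$ by \eqref{triangle} and Taylor's formula. Hence
\begin{align}\label{massFv}
\int F_{\bv}^2\,d\mu\ge n^{-n/2}e^{-\beta H_*-\bigO(n)}.
\end{align}
The function $F=\sum_{\bv\in\mathcal V}F_{\bv}$ is symmetric and rotation invariant. It also satisfies \eqref{gradFv} and \eqref{massFv}, because $F_{\bv}\ge0$ and $|\mathcal V|\le3^n$. If $F(\bth)\ne0$, then $\|\theta_j-\theta_k\|\ge\frac\pi2$ for some $j,k$, so $\mathbb P(F\ne0)\to0$ by Lemma \ref{lem:moment}. By Cauchy--Schwarz, $\Var F\ge\mathbb P(F=0)\,\E F^2$. We conclude that
\begin{align*}
\Lambda_n\ge\frac{\Var F}{\E|\nabla F|^2}\ge n^{\beta n/6}e^{-\bigO(n)} .
\end{align*}

\section{Proof of Theorem \ref{thm:main}: the upper bound}

Fix $0<\beta<1$. For a chamber $K$ with blocks $X_1,\dots,X_m$, let $n_i$, $\alpha_i=\psi_i+\pi i$ and $\bth^*$ be as in Section \ref{sec:chambers}. Put $r_j=\sqrt{n_i}/n$ for $j\in X_i$, and $s_{jk}=1/|\cos\frac{\theta_j^*-\theta_k^*}2|$. By \eqref{orth},
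\begin{align}\label{rowsum}
\sum_{k=1}^ns_{jk}^2=r_j^{-2},\qquad\mbox{and hence}\qquad s_{jk}^{-1}\ge\max\{r_j,r_k\}\ge\frac1n .
\end{align}
Define $E(K)=H(\bth^*)=\min_KH$ and
\begin{align*}
\mathsf m(K)=e^{-\beta E(K)}\prod_{j=1}^nr_j,\qquad\mathsf N(K)=\frac{n!}{\prod_in_i!},\qquad G(K)=\beta E(K)+\frac12\sum_{i=1}^mn_i\log n_i .
\end{align*}
Since $k^ke^{-k}\le k!\le k^k$,
\begin{align}\label{NmG}
\mathsf N(K)\,\mathsf m(K)=e^{-G(K)+\bigO(n)}.
\end{align}
All estimates in this section are uniform in $K$. We first bound the mass of a chamber.

\begin{lemma}\label{lem:mass}
We have $\mu(K)\le e^{\bigO(n)}\mathsf m(K)$.
\end{lemma}
\begin{proof}
Use the coordinates $\bph\in\Phi(X)$, with $\bph^*$ corresponding to $\bth^*$. Put $\bx=\bph-\bph^*$ and $p_{jk}=s_{jk}|x_j-x_k|$. Since $|\cos\frac{\theta_j^*-\theta_k^*+y}2|\le s_{jk}^{-1}+\frac{|y|}2$, Taylor's formula on the segment from $\bph^*$ to $\bph$ gives
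\begin{align*}
H-E(K)&\ge\sum_{j<k}\int_0^1\frac{(1-\tau)p_{jk}^2}{(2+\tau p_{jk})^2}d\tau=\sum_{j<k}\Big[\frac{p_{jk}}2-\log\Big(1+\frac{p_{jk}}2\Big)\Big]\\
&\ge c\sum_{j,k}\min\{p_{jk},p_{jk}^2\}\ge c\sum_{j=1}^n(q_j-1),
\end{align*}
where $c>0$ is an absolute constant and $q_j=(\sum_kp_{jk}^2)^{1/2}$.

Relabel so that $X_1,\dots,X_m$ are consecutive intervals. For $j<n$, let $\ell_j=r_j$ if $j$ and $j+1$ are in the same block, and $\ell_j=\psi_{i+1}-\psi_i$ if $j\in X_i$ and $j+1\in X_{i+1}$. Then
\begin{align*}
|x_{j+1}-x_j|/\ell_j\le q_j+q_{j+1}.
\end{align*}
In the first case this is the triangle inequality together with \eqref{rowsum}, because $s_{jk}=s_{j+1,k}$ for all $k$. In the second it follows from $s_{j,j+1}=1/\sin\frac{\ell_j}2\ge1/\ell_j$. Integrating over $x_n\in[0,2\pi)$ and over the differences $x_{j+1}-x_j$, we get $\mu(K)\le e^{-\beta E(K)+\bigO(n)}\prod_{j<n}\ell_j$. The $\ell_j$ of the second kind have sum less than $\pi$ and satisfy $\ell_j/r_j\le n\ell_j\le e^{n\ell_j}$. Hence $\prod_{j<n}\ell_j\le ne^{\pi n}\prod_{j\le n}r_j$.
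\end{proof}

\paragraph{Moving one point.} Let $m\ge3$. We use blocks as indices, and for a block $A$ we write $V_A=\sum_ln_lW(\alpha_A-\alpha_l)$. Let $C$ be a block, and name its two cyclic neighbors $A$ and $B$ so that $V_B\le V_A$. Transfer one label $j_0$ from $A$ to $B$. If $A$ becomes empty, delete it and merge its two neighbors. This defines a chamber $K'$, and we call $K\to K'$ a \emph{step across $C$}. The step is \emph{admissible} if $|C|\le\frac n3$. The coloring of Section \ref{sec:chambers} shows that, for any $\alpha\in\Delta_m$, the configuration with $j_0$ at $\alpha_B$ and every other $j\in X_i$ at $\alpha_i$ lies in $K'$.

Fix $F\in C^\infty(\T^n)$. Let $\mathcal D=\int|\nabla F|^2d\mu$, and let $F_K$ be the $\mu$-average of $F$ over $K$. Permutations $\sigma$ of the labels preserve $\mu$ and act on the chambers. We use the pseudometric
\begin{align*}
d(K,K')=\bigg(\frac1{n!}\sum_\sigma(F_{\sigma K}-F_{\sigma K'})^2\bigg)^{1/2}.
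\end{align*}

\begin{lemma}\label{lem:step}
If $K\to K'$ is an admissible step, then $d(K,K')^2\le n^{\beta n/6}e^{G(K)+\bigO(n)}\mathcal D$.
\end{lemma}
\begin{proof}
After a cyclic shift, $C=X_2$ and $\{A,B\}=\{X_1,X_3\}$. The arc $J=[\psi_1+\pi,\psi_3+\pi]$ has length less than $\pi$ and endpoints $\alpha_A,\alpha_B$ modulo $2\pi$. It contains the antipode of $\alpha_C$ and of no other $\alpha_l$. For $y\in J$, let $\bth(y)$ be $\bth^*$ with the coordinate $j_0$ replaced by $y$. Let
\begin{align*}
Q=\big\{\bx:\ |x_{j_0}|\le\tfrac1{2n},\ |x_k|\le\tfrac{r_k}2\mbox{ for }k\ne j_0\big\},\qquad\mbox{so that}\quad|Q|\ge\frac1n\prod_{k=1}^nr_k .
\end{align*}
By \eqref{rowsum}, $|\cos\frac{y-\theta_k^*}2|\ge r_k$ at the endpoints of $J$. For $k\notin C$, this holds on all of $J$ by concavity. Together with \eqref{rowsum}, this shows that passing from $\bth(y)$ to $\bth(y)+\bx$, $\bx\in Q$, changes each $|\cos\frac{\theta_j-\theta_k}2|$ by at most half of its value. The only exceptions are the pairs $\{j_0,k\}$ with $k\in C$, when $y$ is not an endpoint. In particular, $\bth(\alpha_A)+Q\subset K$ and $\bth(\alpha_B)+Q\subset K'$. Taylor's formula and \eqref{rowsum} give
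\begin{align*}
H(\bth^*+\bx)\le E(K)+\frac12\sum_{j<k}s_{jk}^2(x_j-x_k)^2\le E(K)+\sum_j\frac{x_j^2}{r_j^2}\le E(K)+\frac n4 .
\end{align*}
The terms of $H(\bth^*+\bx)$ that involve $j_0$ have sum at least $V_A-n\log2$. The function $y\mapsto\sum_{k\notin C\cup\{j_0\}}W(y-\theta_k^*)$ is convex on $J$, so it is at most $\max\{V_A,V_B\}=V_A$. Consequently
\begin{align}\label{tube}
H(\bth(y)+\bx)\le E(K)+\bigO(n)+\sum_{k\in C}W(y+x_{j_0}-\alpha_C-x_k).
\end{align}
If $y$ is an endpoint, the last sum can be omitted, since then $\sum_{k\ne j_0}W(y-\theta_k^*)\le V_A$.

Because $\beta<1$, the average of $e^{\beta W}$ over any interval of length $r\le1$ is $\bigO(r^{-\beta})$. Integrate \eqref{tube} over the $x_k$, $k\in C$, first. Using $|C|\le\frac n3$ and $(n/|C|)^{|C|}\le e^n$, we obtain
\begin{align}\label{resistance}
\frac1{|Q|}\int_Qe^{\beta H(\bth(y)+\bx)}d\bx\le e^{\beta E(K)+\bigO(n)}\Big(\frac n{\sqrt{|C|}}\Big)^{\beta|C|}\le n^{\beta n/6}e^{\beta E(K)+\bigO(n)}.
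\end{align}

Let $f(y)$ be the Lebesgue average of $F$ over $\bth(y)+Q$, and let $R=K\cup K'\cup\bigcup_{y\in J}(\bth(y)+Q)$. By Cauchy--Schwarz and \eqref{resistance},
\begin{align*}
f'(y)^2\le\frac{n^{\beta n/6}e^{\bigO(n)}}{\mathsf m(K)}\int_R|\nabla F|^2d\mu,\qquad y\in J .
\end{align*}
By the endpoint case of \eqref{tube} and Theorem \ref{thm:chambers}(c),
\begin{align*}
(f(\alpha_B)-F_{K'})^2\le\frac{e^{\bigO(n)}}{\mathsf m(K)}\int_{K'}(F-F_{K'})^2d\mu\le\frac{e^{\bigO(n)}}{\mathsf m(K)}\int_R|\nabla F|^2d\mu,
\end{align*}
and the same bound holds for $(f(\alpha_A)-F_K)^2$. Hence
\begin{align}\label{onestep}
(F_K-F_{K'})^2\le\frac{n^{\beta n/6}e^{\bigO(n)}}{\mathsf m(K)}\int_R|\nabla F|^2d\mu .
\end{align}

It remains to average over relabelings. The set $R$ is connected, and its configurations have no antipodal pair that avoids $j_0$. So deleting the coordinate $j_0$ maps $R$ into a single chamber $K^-$ of $\T^{n-1}$. Its blocks are those of $K$ with $j_0$ removed, two of them being merged if $A=\{j_0\}$. The stabilizer of $K^-$ therefore has order at most $n2^n\prod_in_i!$. Given $\bth$, a permutation with $\bth\in\sigma R$ is determined by $\sigma(j_0)$ up to an element of this stabilizer. Thus
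\begin{align*}
\frac1{n!}\sum_\sigma\int_{\sigma R}|\nabla F|^2d\mu\le\frac{n^22^n}{\mathsf N(K)}\mathcal D .
\end{align*}
Apply \eqref{onestep} to each step $\sigma K\to\sigma K'$, average over $\sigma$, and use \eqref{NmG}.
\end{proof}

\paragraph{Moving a block.} With $A,C,B$ as above, a \emph{move at $C$} transfers all labels of $A$ to $B$, one at a time. It lowers the number of blocks by two. We are free to choose $C$, but the direction of the move is imposed by the condition $V_B\le V_A$.

\begin{lemma}\label{lem:move}
Suppose that $K$ has $m\ge3$ blocks, all of size at least $h$. A move at $C$ is a sequence of steps across $C$, along which $E$ does not increase. Its final chamber $K''$ satisfies
\begin{align*}
E(K'')\le E(K)-\tfrac12h|A| .
\end{align*}
\end{lemma}
\begin{proof}
Let $a=|A|$. Define $\nu(\tau)$ by $\nu_A=a-\tau$, $\nu_B=|B|+\tau$, and $\nu_i=n_i$ for the other blocks. For $0\le\tau<a$, let $\alpha(\tau)$ be the minimizer from Lemma \ref{lem:orth}, and put $e(\tau)=\mathcal E(\nu(\tau),\alpha(\tau))$. Then $e'(\tau)$ is the value of $V_B-V_A$ for the masses $\nu(\tau)$. In particular $e'(0)\le0$. We claim that
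\begin{align}\label{concave}
e''(\tau)\le-\frac h{2(a-\tau)}.
\end{align}

Let $\mathsf L$ be the Hessian of $\mathcal E$ in $\alpha$ at $(\nu(\tau),\alpha(\tau))$. By \eqref{orth},
\begin{align*}
0\le y^T\mathsf Ly=\frac14\sum_{i<l}\nu_i\nu_lS_{il}^2(y_i-y_l)^2\le\frac{n^2}2|y|^2,\qquad y\in\R^m .
\end{align*}
Differentiating $\nabla_\alpha\mathcal E=0$ and using the first identity in \eqref{orth}, we find $\mathsf L\alpha'=-\xi$, where $\xi_i=\frac12\nu_i(T_{iB}-T_{iA})$. Hence
\begin{align*}
e''=-2W(\alpha_A-\alpha_B)-\alpha'^T\mathsf L\alpha'\le-\frac2{n^2}|\xi|^2\le-\frac h{2n^2}\sum_{i\ne A}\nu_i(T_{iB}-T_{iA})^2,
\end{align*}
because $\nu_i\ge h$ for $i\ne A$. Now
\begin{align*}
(T_{iB}-T_{iA})^2=S_{iA}^2+S_{iB}^2-2\cos(\tfrac{\alpha_A-\alpha_B}2)S_{iA}S_{iB},
\end{align*}
so by \eqref{orth} the sum over all $i$ equals $n^2/\nu_A+n^2/\nu_B$. The term $i=A$ is $\nu_AT_{AB}^2\le\nu_AS_{AB}^2\le n^2/\nu_B$. This proves \eqref{concave}.

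It follows that $e'\le0$ on $[0,a)$, so each transfer is a step. For fixed $\alpha=\alpha(\tau)$, the function $\tau'\mapsto\mathcal E(\nu(\tau'),\alpha)$ is a concave quadratic whose slope at $\tau$ is $e'(\tau)\le0$. Its value at $a$ is the energy of a configuration in $K''$. Hence, for every $\tau<a$,
\begin{align*}
E(K'')\le e(\tau)\le E(K)-\frac h2\int_0^\tau\frac{\tau-\tau'}{a-\tau'}d\tau' .
\end{align*}
The integral tends to $a$ as $\tau\uparrow a$.
\end{proof}

We now choose the order of the moves.

\begin{lemma}\label{lem:path}
Every chamber $K$ is joined to $K_0$ by a path of at most $n^2$ admissible steps, along which $G\le G(K)+\bigO(n)$.
\end{lemma}
\begin{proof}
From $\log(1+x)\le\sqrt x$ we get
\begin{align}\label{entropy}
0\le(a+b)\log(a+b)-a\log a-b\log b\le2\sqrt{ab},\qquad a,b>0 .
\end{align}
By \eqref{entropy} and Lemma \ref{lem:move}, during one move $G$ exceeds its initial value by at most $n$. As soon as there are at most five blocks, we finish with at most two moves, each at a smallest block. Their steps are admissible. So it suffices to control $G$ at the ends of the moves made while $m\ge7$.

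These moves are made in rounds, indexed by $h=1,2,4,\dots$ At the start of round $h$, all blocks have size at least $h$. Call a block \emph{small} if its size is less than $2h$. A merged block is never small. In round $h$ we make moves at small blocks until none is left. These steps are admissible, since $2h\le\frac{2n}7$.

Consider one such move, and let $C'$ be the neighbor of $A$ other than $C$. The move replaces the consecutive blocks $C',A,C,B$ by $C'\cup C$ and $A\cup B$. We say that the labels in these four blocks \emph{take part} in the move. By Lemma \ref{lem:move}, \eqref{entropy} and $|C|\le2|A|$, the change in $G$ is at most
\begin{align}
-\frac{\beta h}2|A|+\sqrt{|A||B|}+\sqrt{2|A||C'|}&\le-\frac{\beta h}2|A|+\sqrt{3|A|(|B|+|C'|)}\nonumber\\
&\le\frac3{2\beta h}\big(|B|+|C'|\big).\label{deltaG}
\end{align}
We claim that a round can be arranged so that each label takes part in at most ten moves, whichever directions are imposed. Given this, \eqref{deltaG} shows that $G$ increases by at most $\frac{15n}{\beta h}$ over any initial sequence of moves of round $h$. The sum over all rounds is at most $30n/\beta$. There are fewer than $n$ moves, each with fewer than $n$ steps, so the lemma follows.

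To prove the claim, write the blocks in a row and declare the first two \emph{finished}. While there are at least five unfinished blocks, let $P_1,P_2$ be the last two finished blocks and $Y_1,\dots,Y_5$ the next five, and perform the following stage.
\begin{itemize}
\item[(i)] If $Y_1$ is not small, declare it finished.
\item[(ii)] If $Y_1$ is small and $Y_3$ is not, move at $Y_1$. This replaces $P_1,P_2,Y_1,Y_2,Y_3$ by
\begin{align*}
(P_1\cup Y_1,\ P_2\cup Y_2,\ Y_3)\qquad\mbox{or}\qquad(P_1,\ P_2\cup Y_2,\ Y_1\cup Y_3).
\end{align*}
The third block is not small. All three now count as finished.
\item[(iii)] If $Y_1$ and $Y_3$ are both small, move at $Y_3$. This replaces $Y_1,\dots,Y_5$ by
\begin{align*}
(Y_1\cup Y_3,\ Y_2\cup Y_4,\ Y_5)\qquad\mbox{or}\qquad(Y_1,\ Y_2\cup Y_4,\ Y_3\cup Y_5).
\end{align*}
In the first case, declare the first two of these blocks finished. In the second case, continue as in (ii).
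\end{itemize}
Each stage lengthens the finished part of the row. Among the blocks already finished, it can alter only the last two, which keep their positions. So a label takes part in no move before the stage in which it enters a finished block, in at most two moves during that stage, in at most one during each of the next two stages, and in none during later stages. When the procedure stops, only the first two blocks and at most four unfinished blocks can be small. A move at a small block lowers the number of small blocks, so at most six more moves end the round. This proves the claim.
\end{proof}

\paragraph{End of the proof.} By Lemmas \ref{lem:step} and \ref{lem:path} and the triangle inequality, every chamber satisfies
\begin{align*}
d(K,K_0)^2\le n^{\beta n/6}e^{G(K)+\bigO(n)}\mathcal D .
\end{align*}
By Lemma \ref{lem:mass} and \eqref{NmG}, $\mu(K)e^{G(K)}\le e^{\bigO(n)}/\mathsf N(K)$. The chambers form at most $2^n$ orbits under relabeling, and the orbit of $K$ has at most $\mathsf N(K)$ elements. Hence $\sum_K\mu(K)e^{G(K)}\le e^{\bigO(n)}$. Since $\mu(\sigma K)=\mu(K)$ and $\sigma K_0=K_0$, we conclude with Theorem \ref{thm:chambers}(c) that
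\begin{align*}
z_n\Var F\le\int(F-F_{K_0})^2d\mu&=\sum_K\int_K(F-F_K)^2d\mu+\sum_K\mu(K)\,d(K,K_0)^2\\
&\le n^{\beta n/6}e^{\bigO(n)}\mathcal D .
\end{align*}
As $\mathcal D=z_n\E|\nabla F|^2$, this gives $\Lambda_n\le n^{\beta n/6}e^{\bigO(n)}$ and completes the proof of Theorem \ref{thm:main}. \qed

\end{document}
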